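# A Second Moment Proof of the Asymptotic Minimax Theorem for the Aalen Estimator

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider a counting process $N$ on $[0,1]$ whose intensity factors as

$$\lambda_t=\alpha_tZ_t, \tag{1.1}$$

where $Z$ is observed and $\alpha$ is an unknown deterministic function. Aalen, 1978, proposed estimating $\int_0^t\alpha_s\,ds$ by

$$\hat A(t)=\int_0^t Z_s^{-1}\,N(ds). \tag{1.2}$$

(Throughout, $0^{-1}=0$.) The main theorem of Millar, 1988 (theorem 2.1 there, with proposition 2.1) asserts that this estimator is locally asymptotically minimax (LAM) for every bounded continuous subconvex loss on $L_\infty[0,1]$. No independence is assumed, and the parameter set need only admit a dense set of directions at the point of interest. This paper gives a short direct proof, after one necessary correction to the statement, described below.

The difficulty is the lower bound. Millar expands the log likelihood and applies a second martingale central limit theorem, besides the one for $\hat A$. He deduces convergence of experiments, and then invokes the Hájek–Le Cam theorem and the minimax value of a Gaussian shift on an abstract Wiener space. Later accounts of efficiency in this model (Greenwood and Wefelmeyer, 1990; Andersen, Borgan, Gill and Keiding, 1993, ch. VIII) also establish local asymptotic normality and then appeal to general theory, for which see van der Vaart and Wellner, 1996, section 3.11. The van Trees inequality avoids that theory for quadratic losses (Gill and Levit, 1995; Gassiat and Stoltz, 2024), but those results do not cover general subconvex losses.

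The proof in section 2 obtains the lower bound from the limit theorem for $\hat A$, which the upper bound requires anyway. An exact identity bounds the second moment of the likelihood ratio. Expanding one square then shows that, in directions close to a step function, this ratio is close to an explicit function of finitely many increments of $\hat A$. Integration against a normal prior finishes the proof. There is no expansion of the log likelihood, no second central limit theorem, no limit experiment and no abstract Wiener space. No tightness or compactness argument is applied to the competing estimators.

The separate devices are known. Comparing a likelihood ratio with a function of given statistics by second moments is the method of Janson, 1995, for random graphs; a Gaussian form is proposition 1 of Banerjee and Ma, 2018. The use of a diffuse prior and Anderson's inequality is classical; see Ibragimov and Has'minskii, 1981, Le Cam and Yang, 2000, and the notes of Duchi, 2021. The passage to a subsequence is as in van der Vaart, 1998, theorem 8.11. Stopping a likelihood ratio is standard in contiguity theory (Jacod and Shiryaev, 1987, ch. V). The contribution here is to combine these devices, with the Aalen estimator itself serving as Janson's statistic.

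The correction concerns unbounded directions, that is, unbounded relative perturbations of $\alpha$. For these, Millar's hypotheses do not imply the limit law for the likelihood ratio that his proof uses, and the theorem as printed is false; section 3 gives a Poisson counterexample. We therefore impose one condition, (2.13), on unbounded directions only. It is vacuous in Millar's two examples, and automatic for sums of iid processes with the usual normalization. Section 3 also shows that it can be replaced by the limit law just mentioned. Thus the proof covers every model in which the original argument is valid.

Apart from elementary measure theory, martingale theory and weak convergence, we use three published facts: Rebolledo's central limit theorem, the local martingale property of stochastic exponentials, and Anderson's inequality in finite dimensions. They are stated before the proof.

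## 2. LAM property.

Let $\mathbf A$ be a set of non-negative, right continuous functions, integrable on $[0,1]$. For each $n$ and $\alpha\in\mathbf A$, the counting process $N_n$ has under $P^n_\alpha$ the intensity

$$\lambda_{nt}=\alpha_tZ_{nt},\qquad 0\le t\le1. \tag{2.1}$$

The filtration is right continuous, $Z_n\ge0$ is predictable, and $\int_0^1\alpha Z_n\,ds<\infty$. Any nuisance parameter is held fixed. Fix $\alpha_0\in\mathbf A$, and for predictable $u\ge-1$ put

$$\mathcal E_t(u)=\prod_{s\le t}(1+u_s\Delta N_{ns})\,\exp\Big\{-\int_0^tu\,\alpha_0Z_n\,ds\Big\}. \tag{2.2}$$

As in Millar, 1988, the model has the usual likelihood (Jacobsen, 1982, ch. 4): if $\alpha=\alpha_0(1+u)\in\mathbf A$, then $P^n_\alpha$ has density $\mathcal E_1(u)$ with respect to $P^n_{\alpha_0}$. The estimand and the Aalen estimator are

$$A_n(\alpha;t)=\int_0^t\alpha_s1\{E^n_\alpha Z_{ns}>0\}\,ds, \tag{2.3}$$

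$$\hat A_n(t)=\int_0^tZ_{ns}^{-1}\,N_n(ds). \tag{2.4}$$

Write $\|\cdot\|$ for the supremum norm on $L_\infty$, the space of bounded functions on $[0,1]$. The loss $l:L_\infty\to[0,\infty)$ is bounded, continuous and subconvex; the last term means that each set $\{l\le r\}$ is closed, convex and symmetric. Given constants $0<a_1<a_2<\cdots$, an $L_\infty$-valued estimator $T$ has risk

$$\rho_n(T,\alpha)=E^n_\alpha\,l\{a_n(T-A_n(\alpha))\}. \tag{2.5}$$

(Measurability is discussed in remark 2.2.) Put

$$D(n,c)=\{\alpha\in\mathbf A:\ a_n\|A_n(\alpha)-A_n(\alpha_0)\|\le c\}, \tag{2.6}$$

and call a sequence $\alpha_n$ *local* if, for some $c$, $\alpha_n\in D(n,c)$ for all large $n$.

**THEOREM 2.1.** (LAM) *Assume (2.7)–(2.12) below and, for unbounded directions, (2.13). Let $X=W\circ\Phi$, where $W$ is standard Brownian motion. Then*

$$\lim_{c\uparrow\infty}\liminf_n\,\inf_T\sup_{\alpha\in D(n,c)}\rho_n(T,\alpha)
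=\lim_{c\uparrow\infty}\lim_n\sup_{\alpha\in D(n,c)}\rho_n(\hat A_n,\alpha)=El(X).$$

Hypotheses (2.7)–(2.12) are Millar's, with his numbering. There is a function $q\ge0$ for which

$$\Phi_t=\int_0^t\alpha_0q^{-1}ds,\qquad \Psi_t=\int_0^t\alpha_0q\,ds$$

are finite, and the following hold for every local sequence, every $t\le1$ and every $\varepsilon>0$. Random quantities converge in $P^n_{\alpha_n}$ probability.

$$a_n^2\int_0^t\alpha_nZ_n^{-1}ds\to\Phi_t, \tag{2.7}$$

$$a_n^2\,E^n_{\alpha_n}\int_0^1\alpha_nZ_n^{-1}1\{0<Z_n<a_n/\varepsilon\}\,ds\to0, \tag{2.8}$$

$$a_n\int_0^1\alpha_{ns}1\{E^n_{\alpha_n}Z_{ns}>0\}\,P^n_{\alpha_n}\{Z_{ns}=0\}\,ds\to0, \tag{2.9}$$

$$a_n^{-2}\int_0^t\alpha_nZ_n\,ds\to\Psi_t, \tag{2.10}$$

$$\int_0^1\big[1\{E^n_{\alpha_n}Z_{ns}>0\}-1\{q_s>0\}\big]^2d\Phi_s\to0. \tag{2.11}$$

Let $H=L^2(d\Phi)$, with norm $|\cdot|$. The *direction* belonging to $h\in H$ is $g=hq^{-1}1\{\alpha_0>0\}$. The point $\alpha_0$ is assumed *radial*: for every $h$ in some dense subset $H_0$ of $H$,

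$$\alpha_{nh}\equiv\alpha_0(1+g/a_n)\in\mathbf A\quad\text{for all large }n. \tag{2.12}$$

The set $H_0$ need not be linear, and the meaning of "large" may depend on $h$. Write $P^n_h$, $E^n_h$ for probability and expectation under $\alpha_{nh}$, so that $P^n_0=P^n_{\alpha_0}$.

The added condition is that, for each $h\in H_0$ whose direction $g$ is unbounded,

$$a_n^{-2}\int_0^1g^2\alpha_0Z_n\,ds\to\int_0^1g^2d\Psi=|h|^2\quad\text{in }P^n_0\text{ probability}. \tag{2.13}$$

This is (2.10) at $\alpha_0$, with $g^2$ in place of the indicator of $[0,t]$. If $Z_n$ is a sum of $n$ iid processes with mean $q$, and $a_n^2=n$, it is the law of large numbers.

**Remark 2.1.** Millar's display (2.6) has $\int_0^t\alpha_n$ in place of $A_n(\alpha_n;t)$, but his proof applies the hypotheses to sequences chosen from $D(n,c)$. We have stated them in the form he uses. The two forms agree when the means $E^n_\alpha Z_{ns}$ are positive.

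The three facts used in the proof are the following.

**(R)** (Rebolledo, 1978; Andersen et al., 1993, theorem II.5.1.) Let $N_n$ have intensity $\lambda_n$, let $u_n$ be predictable, and let $\Phi$ be continuous. Suppose that $\int_0^tu_n^2\lambda_n\,ds\to\Phi_t$ and $\int_0^1u_n^21\{|u_n|>\varepsilon\}\lambda_n\,ds\to0$ in probability, for all $t\le 1$ and $\varepsilon>0$. Then $\int_0^\cdot u_n(dN_n-\lambda_nds)\Rightarrow W\circ\Phi$ in $D[0,1]$.

**(E)** (Brémaud, 1981, ch. VI, T2.) If $u\ge-1$ is predictable and $\int_0^1|u|\alpha_0Z_n\,ds<\infty$ a.s., then $\mathcal E(u)$ is a non-negative local martingale under $P^n_0$. Hence $E^n_0\mathcal E_1(u)\le1$, and $\mathcal E(u)$ is a martingale when equality holds.

**(A)** (Anderson, 1955; van der Vaart, 1998, lemma 8.5.) If $Y$ is a centred, possibly degenerate, normal vector in a finite dimensional space on which $l$ is subconvex, then $El(x+Y)\ge El(Y)$ for all $x$.

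Define $\tau h(t)=\int_0^th\,d\Phi$, so that $\|\tau h\|\le\Phi_1^{1/2}|h|$. The first lemma is the usual limit theorem for $\hat A_n$, proved in the usual way. It does not use (2.13).

**Lemma 2.1.** *(a) If $\alpha_n$ is local, then $a_n(\hat A_n-A_n(\alpha_n))\Rightarrow X$ under $P^n_{\alpha_n}$.*

*(b) If $h\in H_0$, then $a_n(A_n(\alpha_{nh})-A_n(\alpha_0))\to\tau h$ in $L_\infty$. In particular, $\alpha_{nh}$ is local.*

**Proof.** (a) By (2.7) and (2.8), (R) applies with $u_n=a_nZ_n^{-1}$. This gives the assertion with centring $\int_0^\cdot\alpha_n1\{Z_n>0\}ds$. Now $Z_{ns}=0$ a.s. whenever its mean vanishes. So $a_n$ times the expected distance between the two centrings is at most the quantity in (2.9).

(b) For large $n$, (2.12) gives $g\ge-a_{n-1}>-a_n$. Hence $\mathcal E_1(g/a_n)>0$, and $P^n_h$, $P^n_0$ are equivalent. The indicator in (2.3) is therefore the same for both, and the difference in (b) equals $\int_0^\cdot h_s1\{E^n_0Z_{ns}>0\}\,d\Phi_s$. Apply the Cauchy–Schwarz inequality and (2.11) with $\alpha_n=\alpha_0$. ∎

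The second lemma replaces the expansion of the log likelihood.

**Lemma 2.2.** *Let $h\in H_0$ and $L_n=dP^n_h/dP^n_0$. There are events $G_n$ such that*

$$P^n_h(G_n)\to1,\qquad\limsup_nE^n_0[L_n^2;G_n]\le e^{|h|^2}. \tag{2.14}$$

**Proof.** First, (2.13) holds for bounded $g$ as well. Indeed, by (2.10) the measures $a_n^{-2}\alpha_0Z_n\,ds$ converge weakly to $d\Psi$, in probability. The right continuous functions $\alpha_0$ and $\alpha_{nh}$ have only countably many discontinuities, so $g$ is continuous $d\Psi$-a.e., and the integrals of $g^2$ converge.

Put $\Gamma_t=a_n^{-2}\int_0^tg^2\alpha_0Z_n\,ds$. Choose positive $b_n\to|h|^2$ so that $G_n=\{\Gamma_1\le b_n\}$ satisfies $P^n_0(G_n)\to1$. Let

$$\sigma=1\wedge\inf\{t:\Gamma_t>b_n\},\qquad u=a_n^{-1}g1_{[0,\sigma]},\qquad L^*=\mathcal E_1(u).$$

Then $L^*=L_n$ on $G_n$, $E^n_0L^*=1$ by optional stopping, and $\Gamma_\sigma\le b_n$ by left continuity. Squaring (2.2) gives the identity

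$$(L^*)^2=\mathcal E_1(2u+u^2)\,e^{\Gamma_\sigma}.$$

By (E), $E^n_0(L^*)^2\le e^{b_n}$, which proves the second assertion. The first follows from

$$1-P^n_h(G_n)=E^n_0[L^*;G_n^c]\le\{e^{b_n}P^n_0(G_n^c)\}^{1/2}\to0.\qquad∎$$

**Proof of theorem 2.1.** Choose $\alpha_n\in D(n,c)$ so that $\rho_n(\hat A_n,\alpha_n)$ is within $1/n$ of its supremum. By lemma 2.1(a), that supremum tends to $El(X)$ for every $c$. It remains to show that the first expression in the theorem, call it $R$, is at least $El(X)$. This is trivial if $\Phi_1=0$, since $l$ is smallest at $0$. Assume $\Phi_1>0$.

*Step 1: reductions.* We may take $l$ to be Lipschitz, with $0\le l\le1$. To see this, put

$$l_k(x)=\inf_y\max\{l(y),\,k\|x-y\|\}.$$

This function is $k$-Lipschitz. It is subconvex because $\{l_k<r\}=\{l<r\}+\{z:\|z\|<r/k\}$. Since $l_k\uparrow l$, the lower bounds for the $l_k$ imply the one for $l$.

Next choose $n_1<n_2<\cdots$ and estimators $T_{n_k}$ whose risk on $D(n_k,k)$ is at most $R+1/k$. From now on $n$ runs through this subsequence. With $S_n=a_n(T_n-A_n(\alpha_0))$, lemma 2.1(b) and the Lipschitz property give

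$$\limsup_nE^n_h\,l(S_n-\tau h)\le R,\qquad h\in H_0. \tag{2.15}$$

Fix an integer $d\ge1$. Cut $[0,1]$ into $d$ intervals $(t_{j-1},t_j]$ of equal $d\Phi$-measure $w$. Their normalized indicators $e_j=w^{-1/2}1_{(t_{j-1},t_j]}$ are orthonormal in $H$, and we identify $\theta\in\mathbb R^d$ with $\sum\theta_je_j\in H$. For a path $x$, let $v(x)\in\mathbb R^d$ have coordinates $w^{-1/2}(x(t_j)-x(t_{j-1}))$. Then $\zeta=v(X)$ is standard normal, and $\theta\cdot v(\tau h)=\langle\theta,h\rangle$. By lemma 2.1,

$$V_n\equiv v\big(a_n(\hat A_n-A_n(\alpha_0))\big)\Rightarrow\zeta+v(\tau h)\quad\text{under }P^n_h,\quad h\in H_0\cup\{0\}. \tag{2.16}$$

*Step 2: expanding a square.* For $y\in\mathbb R^d$ and $K>0$ put

$$f_{\theta K}(y)=\exp\{\theta\cdot y-|\theta|^2/2\}\,1\{|y|\le K\}.$$

This function is a.e. continuous and is bounded by $e^{K^2/2}$. We claim that, for every $\theta\in\mathbb R^d$ and every $K$,

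$$\limsup_nE^n_0\big[f_{\theta K}(V_n)\,l(S_n-\tau\theta)\big]\le R. \tag{2.17}$$

Take any $h\in H_0$, with $L_n$, $G_n$ as in lemma 2.2, and write $F_n=f_{\theta K}(V_n)$. Since $0\le l\le1$,

$$E^n_0[F_n\,l(S_n-\tau\theta)]\le E^n_h\,l(S_n-\tau\theta)+\{E^n_0(F_n-L_n1_{G_n})^2\}^{1/2}.$$

Moreover,

$$E^n_0(F_n-L_n1_{G_n})^2=E^n_0F_n^2-2E^n_h[F_n;G_n]+E^n_0[L_n^2;G_n].$$

By (2.16), $E^n_0F_n^2\to Ef_{\theta K}(\zeta)^2\le e^{|\theta|^2}$. By (2.14) and (2.16), $E^n_h[F_n;G_n]\to Ef_{\theta K}(\zeta+v(\tau h))$, and this limit increases to $e^{\langle\theta,h\rangle}$ as $K\uparrow\infty$. The last term is controlled by (2.14).

The left side of (2.17) is non-decreasing in $K$, so we may let $K\uparrow\infty$ in the resulting bound. In view of (2.15), that left side is at most

$$R+\operatorname{Lip}(l)\,\|\tau h-\tau\theta\|+\big\{e^{|\theta|^2}-2e^{\langle\theta,h\rangle}+e^{|h|^2}\big\}^{1/2}.$$

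Letting $h\to\theta$ through the dense set $H_0$ proves (2.17).

*Step 3: averaging over $\theta$.* Let $\pi=N(0,dI)$ on $\mathbb R^d$, and $\kappa=d/(d+1)$. Completing the square gives

$$e^{\theta\cdot y-|\theta|^2/2}\,\pi(d\theta)=m(y)\,N(\kappa y,\kappa I)(d\theta),\qquad m(y)=(d+1)^{-d/2}e^{\kappa|y|^2/2},$$

and $Em(\zeta)=1$. At each sample point apply (A) in the span of $S_n,\tau e_1,\dots,\tau e_d$. This yields

$$\int f_{\theta K}(V_n)\,l(S_n-\tau\theta)\,\pi(d\theta)\ \ge\ m(V_n)\,1\{|V_n|\le K\}\;El(\kappa^{1/2}\tau\zeta).$$

Take expectations under $P^n_0$ and let $n\to\infty$. On the left use Fubini's theorem, Fatou's lemma for bounded integrands, and (2.17). On the right use (2.16). The result is

$$R\ge E[m(\zeta);|\zeta|\le K]\;El(\kappa^{1/2}\tau\zeta).$$

Letting $K\uparrow\infty$ gives $R\ge El(\kappa^{1/2}\tau\zeta)$.

Finally, $\tau\zeta=W_d\circ\Phi$, where $W_d$ is the polygon interpolating $W$ at $0,w,2w,\dots,\Phi_1$. Since $W$ is continuous, $\kappa^{1/2}\tau\zeta\to X$ uniformly as $d\to\infty$. Bounded convergence gives $R\ge El(X)$. ∎

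**Remark 2.2.** Because $L_\infty$ is not separable, a loss may fail to be measurable. The theorem then holds with outer expectations in (2.5).

For the upper bound, $l$ is Skorokhod continuous at every continuous path. Its upper and lower semicontinuous envelopes on $D[0,1]$ therefore agree at $X$, and the portmanteau theorem applies to each.

For the lower bound, let $U(\theta)=l(S_n-\tau\theta)$, which is $C$-Lipschitz in $\theta$ for a non-random $C$. Let $U^*(\theta)$ be its least measurable majorant. In steps 2 and 3 replace $U(\theta)$ by $\inf_{\theta'\in\mathbb Q^d}\{U^*(\theta')+C|\theta-\theta'|\}$. This function is jointly measurable and dominates $U(\theta)$. It equals $U^*(\theta)$ a.s. under each of the equivalent measures $P^n_0$, $P^n_h$.

**Remark 2.3.** Step 1 needs only lower semicontinuity of $l$, and an unbounded loss can be truncated. So under the same hypotheses the lower bound holds for every subconvex loss.

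## 3. Unbounded directions.

This section shows that no case correctly covered by the original argument has been lost, and that (2.13) cannot simply be deleted. Proofs are in section 4.

Millar's proof rests on the assertion that, for $h\in H_0$,

$$\log\frac{dP^n_h}{dP^n_0}\Rightarrow N(-|h|^2/2,\ |h|^2)\quad\text{under }P^n_0. \tag{3.1}$$

Whenever this assertion is true, the proof of section 2 applies.

**Proposition 3.1.** *Assume (2.7)–(2.12). If each $h\in H_0$ with unbounded direction satisfies either (2.13) or (3.1), then the conclusion of theorem 2.1 holds.*

Some such condition is needed. Hypothesis (2.10) allows $Z_n$ to be very large on very short intervals, and an unbounded direction may be recognizable from those intervals alone.

**Example 3.1: a Poisson model.** For each $n$ choose disjoint intervals $B_{n1},\dots,B_{nn}$, of the form $[a,b)$ and of length $4^{-n}$, inside $[1-2^{1-n},1-2^{-n})$. Let $B_n$ be their union. Choose a sequence of continuous functions $p_k$, dense in $L^2[0,1]$, with $\|p_k\|\le k$. Put

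$$g_k=p_k+\sum_{n\ge k}n^31_{B_{nk}},\qquad
\mathbf A=\{1+\varepsilon g_k:\ k\ge1,\ 0\le\varepsilon\le k^{-3}\}. \tag{3.2}$$

The members of $\mathbf A$ are non-negative, right continuous and integrable. Let $Z_n=n^{-2}4^n$ on $B_n$ and $Z_n=n$ elsewhere. Let $N_n$ be the Poisson process with intensity $\alpha Z_n$. Take $\alpha_0=1$, $a_n=n^{1/2}$ and $l(x)=\|x\|\wedge1$. Since $Z_n>0$, the distinction made in remark 2.1 plays no role.

**Proposition 3.2.** *Example 3.1 satisfies (2.7)–(2.12) with $q=1$. Nevertheless the first expression in theorem 2.1 is $0$, while the second is $E(\|W\|\wedge1)>0$.*

## 4. Proofs.

**Proof of proposition 3.1.** Condition (2.13) was used only to obtain (2.14), so it suffices to derive (2.14) from (3.1). Let $L$ be the lognormal limit of $L_n$. Then $EL=1$ and $EL^2=e^{|h|^2}$. For each $K>1$ and $i=1,2$,

$$E^n_0[L_n^i;L_n\le K]\to E[L^i;L\le K].$$

Hence $G_n=\{L_n\le K_n\}$ satisfies (2.14) if $K_n\uparrow\infty$ slowly enough. ∎

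**Proof of proposition 3.2.** Write $\tau g=\int_0^\cdot g\,ds$, and note that $0<\|\tau g_k\|\le3k$. Let $\alpha_n=1+\varepsilon_ng_{k_n}$ be local, so that $\varepsilon_n\|\tau g_{k_n}\|\to0$. Then $\varepsilon_n\to0$. Otherwise, along a subsequence on which $\varepsilon_n$ stayed away from $0$, $k_n$ would be bounded by (3.2), and $\varepsilon_n\|\tau g_{k_n}\|$ would stay away from $0$ too. It follows that

$$n^{-1}\int_{B_n}\alpha_nZ_n\,ds\le2n^{-2}+\varepsilon_n\to0.$$

Now $n/Z_n\le1\le Z_n/n$, with equality off $B_n$, and $\int_0^t\alpha_n\,ds\to t$. This proves (2.7) and (2.10) with $q=1$. Conditions (2.8), (2.9) and (2.11) hold because $Z_n\ge n$.

Since $|g_k-p_k|^2=\sum_{n\ge k}n^64^{-n}\to0$, the set $H_0=\{g_k\}$ is dense, and (2.12) holds. Lemma 2.1(a) now gives the stated value of the second expression.

For the first expression, consider the estimator

$$T_n(t)=t+n^{-1}\sum_{j\le n}N_n(B_{nj})\,\tau g_j(t).$$

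Take a local sequence as above and write $k=k_n$. The count $N_n(B_{nj})$ is Poisson with mean $n\varepsilon_n1\{j=k\}+\delta_{nj}$, where $0\le\delta_{nj}\le2n^{-2}$. So, with probability at least $1-2/n$, all counts with $j\ne k$ vanish. On this event we bound the normalized error $n^{1/2}\|T_n-A_n(\alpha_n)\|$ in two cases.

If $k>n$, it is at most $3k\varepsilon_nn^{1/2}\le3n^{-3/2}$.

If $k\le n$, it is at most $3kn^{-1/2}|N_n(B_{nk})-n\varepsilon_n|$. This variable has second moment

$$9k^2n^{-1}(n\varepsilon_n+\delta_{nk}+\delta_{nk}^2)\le9\varepsilon_n^{1/3}+54/n.$$

Hence $\rho_n(T_n,\alpha_n)\to0$ along every local sequence. Therefore $\sup_{\alpha\in D(n,c)}\rho_n(T_n,\alpha)\to0$ for every $c$. ∎
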